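\documentclass[12pt]{article}
\usepackage{mathpazo,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\calZ}{\mathcal{Z}}
\allowdisplaybreaks

\begin{document}
\title{The Price of Confidence in Subgraph Detection Using Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

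\begin{abstract}
A graph on $n$ vertices is either Erd\H{o}s--R\'enyi with density $q$, or it also hides $k$ vertices among which the density is $p>q$. It can be inspected only through edge queries. Huleihel, Mazumdar and Pal studied the budget at which the risk of this testing problem starts to vanish. We ask how fast it vanishes afterwards, and how many queries it takes to be certain that nothing is planted.

For fixed $p,q$ and $\log n\ll k\le n^{1-\Omega(1)}$, we determine the optimal error exponent, with its leading constant, between the detection threshold and the budget $\Q_+=\frac{n^2}{k}L$, where $L=\log(n/k)/d_{\KL}(p\|q)$. The lower bound covers adaptive algorithms, and a non-adaptive test attains it. For example, if $\log n\ll\log(1/\delta)\ll k$, then risk $\delta$ costs $(9.82\ldots+o(1))\frac{n^2}{k^2}L\log(1/\delta)$ queries. At $\Q_+$ there is a second phase transition: the exponent jumps from $0.136\ldots\times k$ to $\Omega(k\log n)$. In particular, certifying that $\calG(n,1/2)$ has no $k$-clique takes $(1+o(1))\frac{n^2}{k}\log_2\frac nk$ adaptive queries.
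\end{abstract}

\section{Introduction}

The planted dense subgraph ($\mathsf{PDS}$) model is a basic test case for community detection \cite{ACV14}. Huleihel, Mazumdar and Pal \cite{HMP} considered it when the graph is available only through a limited number of edge queries. Their scan test reads the subgraph induced by about $\frac nk\log\frac nk$ vertices, and this is enough for a vanishing probability of error.

A vanishing error probability need not be a very small one. A test that reads few vertices fails whenever the community happens to avoid them, and querying a larger induced subgraph improves the error exponent only as the square root of the budget. Spreading the queries over many vertices has the opposite defect: the planted vertices are seen, but too few pairs among them are queried for them to stand out. In this paper we find the best compromise, and we show that adaptivity does not improve on it.

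\subsection{Model Formulation and Goal}

We use the model of \cite{HMP}. Fix $0<q<p\le1$.

\begin{definition}[Detection with edge queries]
Under $\calH_0$, each pair in $[n]$ is an edge independently with probability $q$. Under $\calH_1$, a uniformly random $k$-set $K\subseteq[n]$ is drawn, and the pairs inside $K$ have probability $p$ instead. An algorithm $\calA$ with budget $\Q$ asks about at most $\Q$ pairs, learns which of them are edges, and outputs $0$ or $1$. It may be randomized. It is \emph{non-adaptive} if its queries do not depend on the answers.
\end{definition}

Write $\pr_0,\pr_1$ for the two laws. The Type-I and Type-II errors are $\pr_0(\calA=1)$ and $\pr_1(\calA=0)$, and the \emph{risk} is their sum.

\begin{problem}[Price of confidence]\label{prob}
Find the asymptotics of the logarithm of the smallest risk achievable with budget $\Q$.
\end{problem}

Throughout, logarithms are natural, $k/\log n\to\infty$, and $k\le n^{1-c}$ for a fixed $c>0$. We put
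\[
\rho=\frac kn,\qquad L=\frac{\log(1/\rho)}{d_{\KL}(p\|q)},\qquad \Q_-=\frac{2L^2}{\rho^2},\qquad \Q_+=\frac{nL}{\rho}.
\]
Thus $L=\Theta(\log n)$, every fixed positive power of $\rho$ is eventually smaller than every fixed power of $1/L$, and $\Q_+/\Q_-=k/(2L)\to\infty$.

\subsection{Related Work and Main Contributions}

R\'acz and Schiffer \cite{RS20} found the adaptive query complexity of planted clique detection up to logarithmic factors. The closest work to ours is \cite{HMP}, which shows that $(1+\epsilon)\Q_-$ queries suffice for $\mathsf{PDS}$ and gives a lower bound of the same order. Huleihel \cite{Hul26} treats arbitrary planted graphs under non-adaptive queries, and \cite{MAC20,MVW24} study efficient tests. These papers locate the point at which the risk tends to zero, and do not determine its rate of decay. Sharp risks for a fully observed submatrix model are studied in \cite{GM26}.

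The problem of \emph{finding} a clique in $\calG(n,1/2)$ with few queries was studied in \cite{FGN20}. We address the opposite task of ruling one out. For that task Tur\'an's theorem gives a lower bound of order $n^2/k$, because every $k$-set must contain a queried pair. Tur\'an-type bounds are also known for random subgraphs of a fixed graph (see \cite{PR26} and its references), but they do not apply to a graph that is built adaptively.

We solve Problem~\ref{prob} between $\Q_-$ and $\Q_+$, and we show that $\Q_+$ is a second threshold. We know of no earlier treatment of this problem. The main work is the adaptive lower bound. At these budgets the two hypotheses can be almost perfectly distinguished, and an algorithm may locate planted vertices and steer its queries towards them. So the query graph cannot be treated as independent of $K$.

Several ingredients of the proof have known origins. Moving from a planted model to the null model by concentration goes back to Achlioptas and Coja-Oghlan \cite{ACO08}, and is related to an argument of Frieze \cite{Fri90}. Our Lipschitz potential is a fractional analogue of Bollob\'as's edge-disjoint cliques \cite{Bol88}. Conditioning on a maximal over-represented set is standard in work on spread measures \cite{ALWZ21}. We also use balanced and fractional orientations of graphs \cite{Haj90,Hak65}.

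\subsection{Main Results}

Let $h(\alpha)=\alpha\log\alpha-\alpha+1$. On $[0,1]$, the function $\alpha h(\alpha)$ is $1$-Lipschitz. It increases up to the root $\alpha_*=0.2846\ldots$ of $2\alpha\log\alpha=\alpha-1$ and then decreases. Its maximum is $\gamma_*=\alpha_*(1-\alpha_*)/2=0.1018\ldots$. Define
\[
\gamma(\alpha_0)=\max_{\alpha_0\le\alpha\le1}\alpha h(\alpha),\qquad F(s)=\max_{1\le z\le2}\{sz^2-z+1+\log z\}.
\]
For $0\le s\le\gamma_*$ the maximizer is $z=2/(1+\sqrt{1-8s})$. Hence $F(s)=\log z-(z-1)/2=s+O(s^2)$. For a budget $\Q$, set
\begin{equation}\label{eq:E}
\kappa=\rho^2\Q,\qquad x=\frac{\Q}{\Q_+}=\frac{\kappa}{kL},\qquad \alpha_0=\sqrt{\frac{\Q_-}{\Q}},\qquad \sE=k\,F\bigl(\gamma(\alpha_0)\,x\bigr).
\end{equation}

\begin{theorem}[Optimal error exponent]\label{thm}
Fix $\epsilon_0>0$.
\begin{enumerate}
\item (Adaptive lower bound) Let $(1+\epsilon_0)\Q_-\le\Q\le(1-\epsilon_0)\Q_+$. Every algorithm with budget $\Q$ and Type-I error at most $1-\epsilon_0$ has Type-II error at least $e^{-(1+o(1))\sE}$.
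\item (Non-adaptive upper bound) In the same range, some non-adaptive algorithm with budget $\Q$ has risk at most $e^{-(1-o(1))\sE}$.
\item (Second threshold) If $\Q\ge(1+\epsilon_0)\Q_+$, some non-adaptive algorithm with budget $\Q$ has risk $e^{-\Omega(k\log n)}$. If $p=1$, its Type-II error can be taken to be zero.
\end{enumerate}
\end{theorem}

Since $s\le F(s)\le4s$, we have $\sE=\Theta(\kappa/L)$ in items 1 and 2. The theorem splits the budgets above $\Q_-$ into four regimes.
\begin{enumerate}
\item \emph{Single-clique regime.} If $\Q=m^2\Q_-$ with $1<m\le1/\alpha_*\approx3.513$, then $\sE\sim2L(m-1-\log m)$. Querying one induced subgraph, as in \cite{HMP}, is optimal.
\item \emph{Linear regime.} If $\Q_-/\alpha_*^2\le\Q\ll\Q_+$, then $\sE\sim\gamma_*\kappa/L$. An optimal design gives each vertex it uses about $7.03L/\rho$ queries, whatever the budget. One induced subgraph would give an exponent of only $O(\sqrt\kappa)$.
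\item \emph{Saturation.} If $x\in(0,1)$ is fixed, then $\sE=kF(\gamma_*x)$. This is less than $kF(\gamma_*)=0.136\ldots\times k$.
\item \emph{Beyond $\Q_+$.} If $x>1$ is fixed, then $K$ has nowhere left to hide, and the exponent is larger by a factor $\Omega(\log n)$.
\end{enumerate}

Inverting the formula in the linear regime gives the cost of a prescribed risk.

\begin{corollary}
If $3L\le\log(1/\delta)=o(k)$, the least budget that achieves risk $\delta$, with or without adaptivity, is
\[
\Bigl(\frac1{\gamma_*}+o(1)\Bigr)\frac{n^2}{k^2}\cdot\frac{\log(n/k)}{d_{\KL}(p\|q)}\cdot\log\frac1\delta .
\]
\end{corollary}

A \emph{certifier} is an algorithm that may announce ``no $k$-clique'', but never does so on a graph that has one. It is a test for $p=1$ with zero Type-II error. Item 1 and the test of Section~\ref{sec:part} therefore give the following.

\begin{corollary}
With $(1+\epsilon_0)\frac{n^2}{k}\log_{1/q}\frac nk$ non-adaptive queries, a certifier can succeed on $\calG(n,q)$ with probability $1-o(1)$. With $(1-\epsilon_0)\frac{n^2}{k}\log_{1/q}\frac nk$ adaptive queries, every certifier succeeds with probability $o(1)$.
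\end{corollary}

\paragraph{Notation.} A \emph{transcript} $\omega$ is the ordered list of queries and answers, and $H$ is the graph of queried pairs. Let $\ell_e=B:=p/q$ if $e$ was reported as an edge, $\ell_e=(1-p)/(1-q)$ if it was reported as a non-edge, and $\ell_e=1$ if it was not queried. Also put $\ell_{vv}=1$. For a set $A$ of pairs, $\ell(A)=\prod_{e\in A}\ell_e$. We write $A[X]$ for the pairs of $A$ inside $X$, and $V(A)$ for the vertices that $A$ covers.

In the proofs, $\epsilon\in(0,1/20)$ is fixed and small in terms of $\epsilon_0$, and $n$ is large. Implied constants may depend on $p,q,c,\epsilon_0,\epsilon$. The letter $C$ denotes absolute constants.

\section{Algorithms and Upper Bounds}

This section proves items 2 and 3 of Theorem~\ref{thm}.

\subsection{Diluted Scan Test}

Algorithm~\ref{alg} modifies the scan test of \cite{HMP} so that the number of vertices and the number of queries can be chosen separately.

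\begin{algorithm}[ht]
\caption{\texttt{Diluted Scan Test}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Integers $j\le N\le n$, and $\tau\in(0,1]$.
\STATE Put each pair inside $[N]$ in $H$ independently with probability $\tau$.
\STATE If $|H|>\Q$, output $0$. Otherwise query $H$.
\STATE Output $1$ if some $j$-set $S\subseteq[N]$ has $\ell(H[S])\ge\rho^{-(1+\epsilon)j}$, and $0$ otherwise.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:scan}
Suppose that $\rho N=O(j)$, $\tau(j-1)\ge2(1+2\epsilon)L$ and $\tau N^2/2\le(1-\epsilon)\Q$. Then the risk of Algorithm~\ref{alg} is at most
\[
\pr_1\bigl(|K\cap[N]|<j\bigr)+e^{-\Omega(jL)}+e^{-\Omega(\Q)}.
\]
\end{lemma}

\begin{proof}
Chernoff's bound gives $\pr(|H|>\Q)\le e^{-\Omega(\Q)}$. Under $\calH_0$, each $\ell(H[S])$ has mean one. So the Type-I error is at most $(eN/j)^j\rho^{(1+\epsilon)j}=e^{-\Omega(jL)}$.

Under $\calH_1$, condition on $K$ and fix a $j$-set $S\subseteq K\cap[N]$, if there is one. Then $\log\ell(H[S])$ is a sum of $\binom j2$ independent bounded variables. Its mean is $\tau\binom j2d_{\KL}(p\|q)\ge(1+2\epsilon)j\log(1/\rho)$, and its variance is at most a constant times its mean. By Bernstein's inequality, it falls below $(1+\epsilon)j\log(1/\rho)$ with probability $e^{-\Omega(jL)}$.
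\end{proof}

\begin{proof}[Proof of item 2]
Let $\alpha=\max(\alpha_0,\alpha_*)$, let $z$ attain the maximum in $F(\gamma(\alpha_0)x)$, and put $y=\alpha z$. Choose
\[
N=\lceil xyn\rceil,\qquad \tau=2(1-\epsilon)\Q/N^2,\qquad j=\lceil(1+4\epsilon)xy^2k\rceil .
\]
We have $N\le n$, since either $y\le2\alpha_*$ or $x=O(L/k)$. Moreover $\tau\le\alpha_0^2/y^2\le1$, $\tau(j-1)\sim2(1-\epsilon)(1+4\epsilon)L$, and $jL=\Theta(\kappa)\gg\sE$. So Lemma~\ref{lem:scan} applies, and only its first term matters.

By Hoeffding's comparison of sampling with and without replacement \cite[Theorem 4]{Hoe63}, that term is at most
\[
\alpha^{-j}\,\bE\,\alpha^{|K\cap[N]|}\le\alpha^{-j}\bigl(1-(1-\alpha)xy\bigr)^k .
\]
Since $-\log s\ge1+\log z-zs$ for all $s>0$, the negative logarithm of the right side is at least
\[
k\bigl[xy^2\log\alpha+zxy(1-\alpha)-z+1+\log z\bigr]-C\epsilon xk .
\]
The first two terms in the bracket add up to $xz^2\alpha h(\alpha)$, so this equals $\sE-C\epsilon\kappa/L$. As $\epsilon$ is arbitrarily small, item 2 follows.
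\end{proof}

For the first claim of item 3, take $N=n$, $j=k$ and $\tau=2(1+2\epsilon)L/(k-1)$. Then $\tau N^2/2\sim(1+2\epsilon)\Q_+$, and the first term in Lemma~\ref{lem:scan} is zero.

\subsection{Partition Test}\label{sec:part}

Let $p=1$, so that $q^L=\rho$. Split $[n]$ as evenly as possible into $g=\lfloor k/(2(1+2\epsilon)L)\rfloor$ blocks, and query all pairs inside blocks. This uses at most $n^2/(2g)\sim(1+2\epsilon)\Q_+$ queries. Output $0$ exactly when every $k$-set contains a queried non-edge. A clique is never missed.

By convexity, each $k$-set spans at least $\frac k2(\frac kg-1)\ge(1+\epsilon)kL$ queried pairs. So the Type-I error is at most $\binom nk\rho^{(1+\epsilon)k}\le(e\rho^\epsilon)^k$. This completes item 3.

\section{Statistical Lower Bound}

All estimates below are uniform over query mechanisms. We may therefore condition on the internal randomness, and assume that the mechanism is deterministic and never repeats a query. The likelihood ratio of its transcript is
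\[
\calZ=\binom nk^{-1}\sum_{|K|=k}\ell(H[K]).
\]
We will show that
\begin{equation}\label{eq:goal}
\pr_0\bigl(\calZ\ge e^{-\sE-C\epsilon\kappa/L}\bigr)=1-o(1).
\end{equation}
Item 1 follows, because $\pr_1(\calA=0)=\bE_0[\calZ\,\mathbf 1\{\calA=0\}]$ and $\pr_0(\calA=0)\ge\epsilon_0$.

Section~\ref{sec:prof} states the main estimate: a random set that spans fewer than $L$ queries per vertex cannot be ruled out. Section~\ref{sec:hide} constructs such a set for every query graph and deduces \eqref{eq:goal}. Sections~\ref{sec:cens}--\ref{sec:null} prove the main estimate. We will use the Gibbs inequality
\begin{equation}\label{eq:gibbs}
\log\bE_Pe^{f}\ge\bE_{P'}f-\KL(P'\|P).
\end{equation}

\subsection{Profiles and the Main Estimate}\label{sec:prof}

\begin{definition}[Profile]
A \emph{profile} on a vertex set $V$ is a law $\mu$ of a random set $K\subseteq V$, together with weights $w_v\in[0,3\rho]$, such that $\mu(W\subseteq K)\le\prod_{v\in W}w_v$ for all $W\subseteq V$. A graph $H$ \emph{fits} the profile if every vertex of $V_+=\{v:w_v>0\}$ has degree at most $d:=L^{1.1}/\rho$, and
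\begin{equation}\label{eq:fit}
\sum_{uv\in H[S]}w_uw_v\le(1-7\epsilon)L\sum_{v\in S}w_v\qquad\text{for all }S\subseteq V.
\end{equation}
\end{definition}

A subgraph of a fitting graph also fits. We allow vertices of $K$ to be deleted at a price, and define
\[
\tilde\ell(K)=\max\bigl\{e^{-L^6|R|}\,\ell(H[K\setminus R]):\ R\subseteq K,\ H[K\setminus R]\text{ has maximum degree}\le L^2\bigr\}.
\]

\begin{proposition}[Main estimate]\label{prop}
Let $\kappa\ge1$, and let $\calW$ be a family of profiles on $[n]$ with $\log|\calW|\le\rho\Q L$. Run any adaptive mechanism with budget $\Q$ under $\calH_0$. With probability $1-o(1)$, every profile in $\calW$ that the final graph $H$ fits satisfies
\[
\bE_{K\sim\mu}\,\tilde\ell(K)\ge e^{-\kappa/L^2}.
\]
\end{proposition}

\subsection{Hiding the Planted Set from a Query Graph}\label{sec:hide}

Here $\Q$ is in the range of item 1, so $2L^2\le\kappa\le kL$. Put $t=\lfloor\kappa/L^5\rfloor$, $k'=k+t$ and $\rho'=k'/n\sim\rho$. The $t$ extra vertices will absorb the deletions.

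\begin{lemma}\label{lem:hide}
There is a family $\calW$ of profiles with $\log|\calW|=O(\rho\Q)$ and the following property. Every graph $H$ with at most $\Q$ edges fits a profile in $\calW$ whose law is uniform on a collection of $\pi\binom n{k'}$ sets of size $k'$, where $\pi\ge e^{-\sE-C\epsilon\kappa/L}$.
\end{lemma}

\begin{proof}
\emph{Loads.} Split each edge $uv\in H$ into nonnegative shares $\theta_{vu}+\theta_{uv}=1$, and let $\beta_v=\sum_u\theta_{vu}$. Choose the shares to minimize $\sum_v\beta_v^2$. Then $\theta_{vu}>0$ implies $\beta_v\le\beta_u$. Hence the set $S$ of vertices of maximum load receives shares only from $H[S]$, and $\beta_{\max}|S|\le\min(\Q,|S|^2/2)$. It follows that
\[
\sum_v\beta_v\le\Q,\qquad \beta_{\max}\le\sqrt{\Q/2}.
\]
Any weights with $w_u\beta_u\le(1-7\epsilon)L$ for all $u$ satisfy \eqref{eq:fit}. Indeed, the left side of \eqref{eq:fit} is at most $\sum_{v\in S}w_v\sum_u\theta_{vu}w_u$, and $w_u\le(1-7\epsilon)L/\beta_v$ whenever $\theta_{vu}>0$.

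\emph{Caps.} Let $c_v$ be the largest number of the form $2(1-\epsilon)^i$, $i=0,1,\ldots$, with $c_v\rho\beta_v\le(1-8\epsilon)L$. If $c_v<2$, then $c_v\rho\beta_v\ge(1-9\epsilon)L$. With $x'=x/(1-9\epsilon)$, this gives
\begin{equation}\label{eq:caps}
\sum_{v:\,c_v<2}\frac1{c_v}\le x'n,\qquad c_v\ge(1-9\epsilon)\alpha_0 .
\end{equation}
Discard the vertices of degree above $d$ and those with $c_v<\epsilon$. The others fall into $O(1)$ classes of equal cap. Discard also each class with fewer than $xn/\sqrt L$ vertices. The number of discarded vertices is at most
\[
2xnL^{-0.1}+\epsilon x'n+O(xn/\sqrt L)\le2\epsilon xn .
\]
Reset their caps to zero. At most $4xn$ caps now differ from $2$. So the number of possible cap vectors is $e^{O(xn\log n)}=e^{O(\rho\Q)}$. The profile will depend only on the cap vector.

\emph{The profile.} Since $s\ge2-1/s$ for $s>0$, and $x\le1-\epsilon_0$, we have $\sum_vc_v\ge2n-x'n-4\epsilon xn>n$. So there is $z\in[1,2]$ for which the numbers $y_v=\min(z,c_v)$ sum to $n$. Note that $z(1-4x)\le1$.

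For a surviving class with $n_i$ vertices and common value $y_i$, round $\rho'y_in_i$ up or down to an integer $k_i$, in such a way that $\sum_ik_i=k'$. Let $\mu$ pick a uniform $k_i$-subset of each class, independently. Put $w_v=k_i/n_i$ on class $i$, and $w_v=0$ on the discarded vertices. As $\rho y_in_i\ge\epsilon\kappa/L^{3/2}\to\infty$, we have $w_v=(1+o(1))\rho y_v$. Hence this is a profile, and $H$ fits it.

\emph{Its cost.} Here $\pi=\prod_i\binom{n_i}{k_i}/\binom n{k'}$. Every class with cap below $2$ has $k_i=O(\kappa)$, and the class with cap $2$ has $k_i\le k'$. Stirling's formula therefore gives
\[
-\log\pi\le\sum_vd_{\KL}(w_v\|\rho')+O(\log\kappa)\le(1+o(1))\rho\sum_vh(y_v)+o(\kappa/L).
\]
The second step uses $d_{\KL}(w\|\rho')=(1+O(\rho))\rho'h(w/\rho')$ for $w\le3\rho$, and the fact that rounding costs $O(1)$ per class. Since $\sum_vy_v=n$,
\[
\sum_vh(y_v)=z\sum_vh(y_v/z)-n(z-1-\log z).
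\]
In the last sum, a discarded vertex contributes $1$ and a vertex with $c_v\ge z$ contributes $0$. By \eqref{eq:caps}, any other vertex contributes at most $\gamma'z/c_v$, where $\gamma'=\gamma((1-9\epsilon)\alpha_0/z)$.

If $\alpha_0\le\alpha_*$, then $\gamma'=\gamma(\alpha_0)$. Otherwise $x=O(L/k)$, so $z\to1$ and $\gamma'\le\gamma(\alpha_0)+10\epsilon$. In both cases
\[
\frac1n\sum_vh(y_v)\le\gamma'x'z^2+4\epsilon x-z+1+\log z\le F(\gamma(\alpha_0)x)+C\epsilon x.\qedhere
\]
\end{proof}

\begin{proof}[Proof of \eqref{eq:goal}]
Let $\calZ_j=\binom nj^{-1}\sum_S\ell(H[S])$, summed over the $j$-sets $S$ for which $H[S]$ has maximum degree at most $L^2$. Then $\bE_0\calZ_j\le1$. By Proposition~\ref{prop} and Lemma~\ref{lem:hide}, with probability $1-o(1)$,
\[
e^{-\sE-C\epsilon\kappa/L-\kappa/L^2}\le\binom n{k'}^{-1}\sum_{|K|=k'}\tilde\ell(K)\le\sum_{i\ge0}\binom{k'}ie^{-L^6i}\calZ_{k'-i}.
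\]
The terms with $i>t$ have total expectation at most $2e^{-\kappa L/2}$. So with probability $1-o(1)$ they sum to at most $e^{-\kappa}$, which is less than half of the left side.

Now let $i\le t$. Deleting $i$ vertices from a set counted in $\calZ_{k+i}$ divides its likelihood by at most $B^{L^2t}$. Averaging over the deleted vertices gives $\calZ_{k+i}\le B^{L^2t}\calZ$. So the terms with $i\le t$ sum to at most $2B^{\kappa/L^3}\calZ$. This proves \eqref{eq:goal}.
\end{proof}

\subsection{A Censored Planted Model}\label{sec:cens}

We first prove the main estimate for large budgets. Until the last step of Section~\ref{sec:null}, we work on a vertex set $V$ with
\begin{equation}\label{eq:large}
|V|\le n^2,\qquad \kappa=\rho^2\Q\ge n,
\end{equation}
keeping the same $\rho$ and $L$. Fix a profile $(\mu,w)$, and a deterministic mechanism with budget $\Q$ whose query graph always fits it. A probability is \emph{negligible} if it is eventually smaller than every power of $1/n$.

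We build an auxiliary oracle that refuses to plant anything dense. Draw $K\sim\mu$, and give each vertex an independent uniform color out of $J=\lceil\sqrt L\rceil$ colors. The set $K$ and the coloring form a \emph{configuration} $\xi$, whose law we call $\bar\mu$. Start with an empty set $A$ of \emph{active} pairs. A queried pair inside $K$ is added to $A$, unless that would violate one of these rules:
\begin{enumerate}
\item[(A1)] $|A|\le\kappa L^8$.
\item[(A2)] Each vertex has at most $\Delta=\lceil L^{0.7}\rceil$ $A$-neighbors of any one color.
\item[(A3)] Each $X\subseteq V$ spans at most $\lambda|X|$ bichromatic pairs of $A$, where $\lambda=\lfloor(1-3\epsilon)L\rfloor$.
\end{enumerate}
An active pair is answered by a fresh $\mathsf{Bern}(p)$ variable, and any other pair by a fresh $\mathsf{Bern}(q)$ variable. By (A2), all degrees in $A$ are at most $2L^{1.2}$.

The set $A$ is a function of $\xi$ and $\omega$. Given $\xi$, whether a query is active is decided before it is answered. Write $\pr$ and $\bE$ for this model, so that $\pr(\xi,\omega)=\bar\mu(\xi)\ell(A)\pr_0(\omega)$. The likelihood ratio of $\omega$ and the posterior of $\xi$ are
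\[
Z=\bE_{\xi\sim\bar\mu}\ell(A),\qquad \nu(\xi)=\bar\mu(\xi)\ell(A)/Z .
\]

Let $\psi(s)$ be the mean of $\ell_e^s$ for an active pair $e$. Since $(\log\psi)'(0)=d_{\KL}(p\|q)$, we can fix $s\in(0,1)$ with $\log\psi(s)\le s(1+\epsilon/2)d_{\KL}(p\|q)$. Put
\[
a=s\epsilon/10,\qquad \sigma=\rho^a\kappa\ge\sqrt n,\qquad m=\lceil\rho^{-2a}\rceil .
\]

A \emph{colored set} $W$ is a set of vertices with prescribed colors. Let $\bar\mu(W)$ be the probability that $W\subseteq K$ with these colors, so that $\bar\mu(W)\le\prod_{v\in W}(w_v/J)$. When it is positive, let $\bar\mu_W$ be the conditional law. Put $A^W=A\setminus A[W]$, and define
\[
M_W=\bE_{\xi_1,\ldots,\xi_m\sim\bar\mu_W}\ \ell\Bigl(\bigcup_{i=1}^mA^W(\xi_i,\omega)\Bigr),
\]
where the $\xi_i$ are independent.

\begin{lemma}\label{lem:good}
Except with negligible probability, $\xi$ is \emph{typical}, meaning that
\begin{equation}\label{eq:typ}
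\ell(A[X])\le e^\sigma\rho^{-(1-\epsilon)|X|}\qquad\text{for all }X\subseteq V(A),
\end{equation}
and $\omega$ is \emph{good}, meaning that:
\begin{enumerate}
\item[(G1)] $Z\ge e^{-\sigma}$.
\item[(G2)] $M_W\le\exp(\kappa L^{10})$ for all colored sets with $|W|\le2\kappa L^8$ and $\bar\mu(W)>0$.
\item[(G3)] For all $M>0$ and $\phi,\phi':V_+\to[0,M]$,
\[
\Bigl|\sum_{u,v}\phi(u)\phi'(v)(\ell_{uv}-1)\Bigr|\le ML\sqrt d\,(\|\phi\|_1+\|\phi'\|_1).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on $\xi$, and number the vertices of $V(A)$ in order of appearance. For a set $I$ of positive integers not exceeding $2\kappa L^8$, let $X_I$ consist of the vertices whose numbers lie in $I$. As the queries proceed, $\ell(A[X_I])^s\psi(s)^{-|A[X_I]|}$ is a martingale of mean one. Rules (A2) and (A3) give $|A[X_I]|\le(\lambda+\Delta)|I|$, and so $\psi(s)^{|A[X_I]|}\le\rho^{-s(1-2\epsilon)|I|}$. By Markov's inequality, \eqref{eq:typ} fails with probability at most
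\[
\sum_Ie^{-s\sigma}\rho^{s\epsilon|I|}\le\exp(2\kappa L^8\rho^{s\epsilon}-s\sigma),
\]
which is negligible.

Property (G1) fails with probability $\bE_0[Z\mathbf 1\{Z<e^{-\sigma}\}]\le e^{-\sigma}$.

For (G2), fix $\xi_1,\ldots,\xi_m$. Membership of a query in the union is decided before its answer, so $\bE_0M_W=1$. Since $Z\le B^{\kappa L^8}$, we get $\bE M_W\le B^{\kappa L^8}$. There are $e^{O(\kappa L^9)}$ choices of $W$, so Markov's inequality and a union bound give (G2).

For (G3), first let $M=1$ and let $\phi,\phi'$ be the indicators of nonempty sets $S,S'\subseteq V_+$. At most $d|S|$ queries contribute to the sum, each by $O(1)$. Given $\xi$ and the past, a contribution has mean zero unless the query is active, and at most $2L^{1.2}|S|$ of them are active. By Azuma's inequality, the bound fails with probability $e^{-\Omega(L^2(|S|+|S'|))}$. The sum of these probabilities over $S,S'$ is negligible. The general case follows by integrating over the level sets of $\phi$ and $\phi'$.
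\end{proof}

The next lemma says that the transcript carries almost no evidence in favor of a scattered set $U$, apart from the answers inside $U$. It holds for all $U$ at once, which is what lets us handle adaptivity.

\begin{lemma}[Posterior bound]\label{lem:post}
Let $\omega$ be good, let $U$ be a colored set, and let $b\ge0$. Let $\calF$ be a set of typical configurations. Suppose that in each of them $U\subseteq V(A)$ with the prescribed colors, $\ell(A[U])\le b$, and every vertex outside $U$ has at most $\sqrt L$ $A$-neighbors in $U$. Then
\[
\nu(\calF)\le e^{3\sigma}\,b\prod_{v\in U}\frac{w_v}J .
\]
\end{lemma}

\begin{proof}
Assume $\nu(\calF)>0$. For a colored set $W\supseteq U$, let $\calF_W$ consist of the configurations in $\calF$ that have $W\subseteq V(A)$ with the prescribed colors. Choose $W$ to maximize $\nu(\calF_W)\rho^{-\epsilon|W\setminus U|/2}$. Then $|W|\le2\kappa L^8$ by (A1). Put $X=W\setminus U$ and $\nu'=\nu(\cdot\mid\calF_W)$.

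By maximality, $\nu'(v\in V(A))\le J\rho^{\epsilon/2}$ for each $v\notin W$. So two independent samples from $\nu'$ satisfy
\[
\bE|A_1^W\cap A_2^W|=\sum_e\nu'(e\in A^W)^2\le J\rho^{\epsilon/2}\kappa L^8 .
\]
For any $m$ samples from $\nu'$, the bound $\ell_e\le B$ gives
\[
\log\ell\Bigl(\bigcup_iA_i^W\Bigr)\ge\sum_i\log\ell(A_i^W)-\log B\sum_{i<j}|A_i^W\cap A_j^W| .
\]
Apply \eqref{eq:gibbs} to $M_W$, with $P'$ the $m$-fold product of $\nu'$, and divide by $m$. By (G2),
\begin{equation}\label{eq:out}
\bE_{\nu'}\log\ell(A^W)-\KL(\nu'\|\bar\mu_W)\le\frac{\kappa L^{10}}m+mJ\rho^{\epsilon/2}\kappa L^8\log B\le\sigma .
\end{equation}
On $\calF_W$ we have $\nu'(\xi)=\bar\mu(W)\bar\mu_W(\xi)\ell(A)/(Z\nu(\calF_W))$. Take logarithms, average over $\nu'$, and use \eqref{eq:out}. This gives
\[
\log\bigl(Z\nu(\calF_W)\bigr)\le\log\bar\mu(W)+\bE_{\nu'}\log\ell(A[W])+\sigma .
\]
Split $A[W]$ into the pairs inside $U$, the pairs between $U$ and $X$, and the pairs inside $X$. The hypotheses and \eqref{eq:typ} give $\ell(A[W])\le b\,B^{\sqrt L|X|}e^\sigma\rho^{-(1-\epsilon)|X|}$. Together with (G1), we obtain
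\[
\nu(\calF)\le\rho^{-\epsilon|X|/2}\nu(\calF_W)\le e^{3\sigma}\,b\prod_{v\in U}\frac{w_v}J\cdot\bigl(3\rho^{\epsilon/2}B^{\sqrt L}\bigr)^{|X|}.
\]
The last factor is at most one.
\end{proof}

\subsection{Upper Bound on the Number of Censored Vertices}

We now show that the oracle rarely has to refuse. A \emph{star} with $r$ leaves is a colored tuple $T=(v;u_1,\ldots,u_r)$ of distinct vertices of $V_+$, with every $vu_i\in H$.

Suppose that each such star has numbers $f(T),b(T)\ge0$ that depend only on $\omega$. Say that $T$ \emph{occurs} if its colors agree with $\xi$, every $vu_i$ is active, and $\ell(A[T])\le b(T)$. Say that $v$ is \emph{flagged} if the occurring stars centered at $v$ have total $f$-weight at least one.

\begin{lemma}[Counting stars]\label{lem:count}
Let $1\le r\le\sqrt L-1$ and $\Sigma=\sum_Tf(T)b(T)\prod_{u\in T}(w_u/J)$. Except with negligible probability, at most $L^6(\Sigma+\sigma)$ vertices are flagged.
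\end{lemma}

\begin{proof}
Fix a good $\omega$, and let $j=\lceil e^2\Sigma+4\sigma\rceil$. A ball of radius $4$ in $A$ has at most $L^5$ vertices. So if $L^5j$ vertices are flagged, then $j$ of them lie at pairwise $A$-distance at least $5$. Occurring stars with such centers are disjoint, no active pair joins two of them, and no other vertex has $A$-neighbors in two of them.

For a set $\{T_1,\ldots,T_j\}$ of stars, let $\calF$ be the set of typical configurations in which they all occur, with centers at pairwise distance at least $5$. Lemma~\ref{lem:post} applies with $U=\bigcup_iT_i$ and $b=\prod_ib(T_i)$. Hence the posterior probability that $\xi$ is typical and has at least $L^5j$ flagged vertices is at most
\[
\sum_{\{T_1,\ldots,T_j\}}\nu(\calF)\prod_if(T_i)\le e^{3\sigma}\frac{\Sigma^j}{j!}\le e^{3\sigma-j}\le e^{-\sigma}.
\]
Lemma~\ref{lem:good} completes the proof.
\end{proof}

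Put $\eta=\rho^{1.9}$, and call a pair $e\in H$ \emph{heavy} if $\nu(e\in A)>\eta$.

\begin{lemma}\label{lem:R}
There is a set $R=R(\xi,\omega)\subseteq K$ such that every pair of $H[K\setminus R]$ is active and not heavy, and $\bE|R|=O(\kappa L^{-20})$.
\end{lemma}

\begin{proof}
We apply Lemma~\ref{lem:count} four times. The bounds in Steps 1--5 hold except with negligible probability.

\emph{Step 1: rule (A1).} Take $r=1$, $f=1$ and $b=B$. Then $\Sigma=O(\kappa)$, and every vertex of $V(A)$ is flagged. So $|A|=O(\kappa L^{7.2})$, and (A1) never rejects a pair.

\emph{Step 2: heavy pairs.} By (A1) there are at most $\kappa L^8/\eta$ heavy pairs. Take $r=1$, $b=B$, and let $f$ indicate that the pair is heavy. Then $\Sigma=O(\rho^{0.1}\kappa L^8)$. So $O(\kappa L^{-20})$ vertices lie in a heavy active pair.

\emph{Step 3: rule (A2).} Call a vertex \emph{saturated} if it has $\Delta$ $A$-neighbors of some color. Every pair rejected by (A2) has a saturated endpoint. Take $r=301$ and $b=B^{r^2}$. Let $f=(2/\Delta)^r$ on stars whose leaves share a color, and $f=0$ on the others. Saturated vertices are then flagged. Since $\rho d/(J\Delta)\le L^{-0.1}$,
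\[
\Sigma\le O(1)\sum_{v\in V_+}w_vJ\Bigl(\frac{\rho\deg_H(v)}{J\Delta}\Bigr)^r=O(\kappa L^{-30}).
\]
So there are $O(\kappa L^{-24})$ saturated vertices.

\emph{Step 4: overloaded vertices.} Note that $\rho L\sqrt d=\rho^{1/2}L^{1.55}$. By \eqref{eq:fit} and (G3), every $S\subseteq V_+$ satisfies
\[
\sum_{uv\in H[S]}w_uw_v\ell_{uv}\le(1-6\epsilon)L\sum_{v\in S}w_v .
\]
By the max-flow min-cut theorem, each mass $w_uw_v\ell_{uv}$ can be split between $u$ and $v$ so that every $v$ receives at most $(1-6\epsilon)Lw_v$ in total. In other words, there are shares $\theta_{vu}+\theta_{uv}=1$ on $H[V_+]$, depending only on $\omega$, such that
\[
g_v(u):=\theta_{vu}w_u\ell_{uv}\qquad\text{satisfies}\qquad G_v:=\sum_ug_v(u)\le(1-6\epsilon)L .
\]
Here $\theta_{vu}=0$ off $H[V_+]$. Call $v$ \emph{overloaded} if $\sum_{u:\,uv\in A}\theta_{vu}\ge(1-4\epsilon)L$.

Take $r=\lceil\log^2L\rceil$ and $b(T)=\ell(H[T])$. Let
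\[
f(T)=\prod_{i=1}^r\frac{J\theta_{vu_i}}{(1-5\epsilon)L}
\]
if the leaves share a color, and $f(T)=0$ otherwise.

Suppose that $v$ is overloaded and has no saturated $A$-neighbor. Its $A$-neighbors of some one color carry total share at least $(1-4\epsilon)L/J$. Every queried pair among these neighbors is active, because (A3) never rejects a monochromatic pair. (This is the reason for the colors.) So each star $T$ formed by $v$ and $r$ of these neighbors has $A[T]=H[T]$, and occurs. Each share is at most one, so the sum of $\prod_i\theta_{vu_i}$ over these stars is at least $((1-4\epsilon)L/J-r)^r\ge((1-5\epsilon)L/J)^r$. Hence $v$ is flagged.

To bound $\Sigma$, allow repeated leaves:
\[
\Sigma\le\frac J{((1-5\epsilon)L)^r}\sum_vw_v\sum_{u_1,\ldots,u_r}\prod_ig_v(u_i)\prod_{i<j}\ell_{u_iu_j}.
\]
Replace the factors $\ell_{u_iu_j}$ by $1$, one at a time. In each replacement, fix the other $r-2$ leaves. The factors $\ell$ that involve neither $u_i$ nor $u_j$ multiply to at most $B^{r^2}$. The sum over $u_i,u_j$ has the form in (G3), with $M=3\rho B^r$ and $\|\phi\|_1,\|\phi'\|_1\le B^rG_v$. So the inner sum differs from $G_v^r$ by at most
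\[
6r^2B^{r^2+2r}\rho L\sqrt d\;G_v^{r-1}\le G_v^{r-1},
\]
since $B^{r^2}=n^{o(1)}$. As $\sum_vw_vG_v=O(\kappa)$, we get $\Sigma=O(J(1-\epsilon)^r\kappa)=O(\kappa L^{-30})$. Adding the $A$-neighbors of saturated vertices, there are $O(\kappa L^{-22})$ overloaded vertices.

\emph{Step 5: rule (A3).} Call $X$ \emph{tight} if it spans exactly $\lambda|X|$ bichromatic active pairs. A pair rejected by (A3) lies inside a tight set, and tight sets stay tight. The number of spanned pairs is supermodular, so (A3) implies that a union of tight sets is tight. Let $X^*$ be the largest tight set at the end. Then
\[
\lambda|X^*|\le\sum_{v\in X^*}\sum_{u:\,uv\in A}\theta_{vu}\le(1-4\epsilon)L|X^*|+L^2\cdot O(\kappa L^{-22}).
\]
Hence $|X^*|=O(\kappa L^{-20})$.

If (A1) ever rejects a pair, let $R=K$. Otherwise let $R$ consist of the vertices of $K$ that are saturated, lie in $X^*$, or lie in a heavy active pair. This set has the stated property. The negligible events add $o(1)$ to $\bE|R|$, since $|R|\le n^2$.
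\end{proof}

\subsection{Returning to the Null Hypothesis}\label{sec:null}

For the fixed profile, define the potential of a transcript by
\[
\Phi(\omega)=\sup\Bigl\{\bE\bigl[\log\ell(H[K\setminus R])-L^6|R|\bigr]-\KL(\mathrm{law}(K)\|\mu)\Bigr\}.
\]
Here the expectation is over a random pair $R\subseteq K$. The supremum is over all laws of such pairs for which $H[K\setminus R]$ always has maximum degree at most $L^2$, and each $e\in H$ lies inside $K\setminus R$ with probability at most $\eta$. The choice $R=K\sim\mu$ shows that $\Phi$ is finite. By \eqref{eq:gibbs},
\begin{equation}\label{eq:Phi}
\Phi(\omega)\le\log\bE_{K\sim\mu}\tilde\ell(K).
\end{equation}

\begin{lemma}\label{lem:Phi}
\emph{(a)} If $H$ is kept fixed and one answer is changed, then $\Phi$ changes by at most $\Lambda:=2L^6\eta$.

\emph{(b)} In the censored model, $\bE\Phi(\omega)\ge-\kappa L^{-13}$ for every deterministic mechanism with budget $\Q$ whose query graph always fits the profile.
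\end{lemma}

\begin{proof}
(a) Let $e$ be the changed pair, and take a feasible law. Whenever $e\subseteq K\setminus R$, move one endpoint of $e$ into $R$. This happens with probability at most $\eta$, and costs at most $L^6+L^2\log B$ when it does. The new law is feasible, and its value does not depend on the answer at $e$.

(b) Given $\omega$, draw $\xi\sim\nu$ and take $R$ from Lemma~\ref{lem:R}. This law is feasible, since all pairs of $H[K\setminus R]$ are active and none is heavy. We have
\begin{align*}
\log\ell(H[K\setminus R])&\ge\log\ell(A)-|R|L^2\log B,\\
\KL(\mathrm{law}(K)\|\mu)&\le\KL(\nu\|\bar\mu)=\bE_\nu\log\ell(A)-\log Z .
\end{align*}
So $\Phi\ge\log Z-2L^6\bE_\nu|R|$. Finally, $\bE\log Z\ge0$, because it is a Kullback--Leibler divergence.
\end{proof}

Part (b) concerns the wrong measure, but it holds for every mechanism. We apply it to the one that does best under $\calH_0$.

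\begin{lemma}\label{lem:null}
Assume \eqref{eq:large}. For every profile and every mechanism with budget $\Q$,
\[
\pr_0\bigl(H\text{ fits the profile and }\Phi(\omega)<-\kappa/L^3\bigr)\le\exp\Bigl(-\frac{\rho^{0.2}\Q}{8L^{18}}\Bigr).
\]
\end{lemma}

\begin{proof}
For transcripts whose graph fits and has at most $\Q$ edges, define by backward induction
\[
\Psi(\omega)=\min\Bigl\{\Phi(\omega),\ \min_e\bigl[q\,\Psi(\omega,e,1)+(1-q)\,\Psi(\omega,e,0)\bigr]\Bigr\}.
\]
Here $e$ ranges over the new queries that preserve the fit and the budget, and $(\omega,e,i)$ is $\omega$ extended by the query $e$ with answer $i$. The allowed queries depend only on $H$. So by induction $\Psi$, like $\Phi$, changes by at most $\Lambda$ when one answer is changed.

Consider the mechanism that always takes a minimizing option, where the first option is to stop. It ends with $\Psi=\Phi$. Run it in the censored model. Given $\xi$ and the past, an inactive query leaves $\Psi$ unchanged in expectation, and an active query raises it by at most $\Lambda$ in expectation. By (A1) and Lemma~\ref{lem:Phi}(b),
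\[
\Psi(\emptyset)\ge\bE\Phi-\Lambda\kappa L^8\ge-\kappa/(2L^3).
\]

Now run the given mechanism under $\calH_0$, and stop it just before any query that would destroy the fit. This does not alter a run whose final graph fits. Along the stopped run, $\Psi$ is a submartingale, each increment lies conditionally in an interval of length $\Lambda$, and $\Phi\ge\Psi$. The Azuma--Hoeffding inequality bounds the probability in question by $\exp(-\kappa^2/(2L^6\Lambda^2\Q))$, which is the stated quantity.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
Add to $\calW$ the empty profile ($K=\emptyset$, $w=0$), which every graph fits. Let $Y\ge0$ be the maximum of $-\log\bE_\mu\tilde\ell(K)$ over the profiles in $\calW$ that $H$ fits.

Run $n$ independent copies of the mechanism on disjoint vertex sets, and let $Y_1,\ldots,Y_n$ be the resulting values. Together the copies form one mechanism with budget $n\Q$ on $n^2$ vertices, which satisfies \eqref{eq:large}. A product of profiles is a profile, and it is fitted whenever its factors are. Also, $\tilde\ell$ is multiplicative across the copies.

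There are at most $e^{2\rho n\Q L}$ product profiles, and $2\rho L\ll\rho^{0.2}/L^{18}$. So Lemma~\ref{lem:null}, inequality \eqref{eq:Phi} and a union bound give
\[
\pr_0\bigl(Y_1+\cdots+Y_n\le n\kappa/L^3\bigr)=1-o(1).
\]
Suppose that $\pr_0(Y>\kappa/L^2)\ge2/L$. Then, with probability $1-o(1)$, more than $n/L$ of the $Y_i$ would exceed $\kappa/L^2$, contradicting the last display. Hence $\pr_0(Y>\kappa/L^2)<2/L$. This proves the proposition, and completes the proof of Theorem~\ref{thm}.
\end{proof}

\section{Conclusion and Outlook}

We found the error exponent of query-based $\mathsf{PDS}$ detection between $\Q_-$ and $\Q_+$. In this range, errors are dominated by planted sets that are under-represented among the heavily queried vertices, and adaptivity does not change the exponent. Past $\Q_+$ this source of error disappears. Some questions remain.
\begin{itemize}
\item Above $\Q_+$ we proved only that the exponent is $\Omega(k\log n)$. Its value there, and whether adaptivity changes it, are open.
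\item Our tests are exhaustive searches. It is natural to ask for the best exponent, and the best certification budget, in polynomial time.
\item The lower bound uses that $k/n$ is polynomially small and that $p,q$ are fixed. Nearly linear $k$ and vanishing densities are not covered.
\end{itemize}

\end{document}
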